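# A Logarithmic Integral Is the Exact Constraint Qualification for Continuous Concave Programs with Interruptible Activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous time concave programs with finitely many stocks, in which activities may be slowed or stopped at will and the constraints depend on time only through Lipschitz limits on the rates. No sign or differentiability conditions are imposed. Let $m(s)$ be the greatest depth, inside the set of admissible stocks, of a stock that can grow at exponential rate $s$. We prove that $\int_1^\infty s^{-2}\log m(s)\,ds>-\infty$ if and only if, for every concave objective, the Kuhn–Tucker multipliers of an optimal solution exist and form a bounded set on each interval $[a,T]$, $a>0$. When the integral diverges, the same test selects a subspace of stocks on which the Kuhn–Tucker conditions are necessary and sufficient.

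## 1. INTRODUCTION

Continuous time programming began with the bottleneck problems of Bellman [4]. Duality theorems for linear problems were proved by Tyndall [19] and Levinson [11]. Concave objectives were admitted by Hanson and Mond [10], and nonlinear constraints by Farr and Hanson [8]. Reiland and Hanson [16] carried this work to the following problem, in which $\phi$, $-f$, $g$ and $h$ are concave and differentiable in their first arguments and $h$ is nondecreasing.

*Primal Problem A*

Maximize
$$\int_0^T\phi(z(t),t)\,dt$$
subject to $z(t)\ge0$ and
$$f(z(t),t)\le h\Big(\int_0^t g(z(\tau),\tau)\,d\tau,\;t\Big),\qquad 0\le t\le T.\tag{1}$$

Their duality and Kuhn–Tucker theorems rest mainly on three hypotheses:

- (i) each partial derivative of $f$ is either zero or at least a fixed $\delta>0$;
- (ii) the linearized constraints obey sign conditions, as they do when $g$ is nondecreasing and $z=0$ is feasible;
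- (iii) a constraint qualification of Zangwill's type holds at the optimal solution.

The first excludes infinite marginal products, as in $z(t)^2\le\int_0^t z$. The second excludes drawing down a stock, as happens in the oil terminal of [16]. The third refers to a solution which is not known in advance. It is natural to ask which property of the data is really responsible for the existence of multipliers.

When the initial stock is interior to the set of admissible stocks, multipliers are supplied by convex duality theory [14, 18]. The difficult case is a start on the boundary, for instance with empty tanks. The usual remedy in control theory is to assume that some admissible velocity points inward [1, 15]. No such velocity exists when a good that is initially absent is needed for its own production.

Here the question is answered for problems whose activities can be slowed or stopped, in the sense of assumption (5) below. Finite-dimensional balanced growth problems define a margin $m(s)$, and the constraint qualification is
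$$\int_1^\infty\frac{\log m(s)}{s^2}\,ds>-\infty .$$
It involves neither the objective nor an optimal solution. We show that it holds exactly when the interior of the stock set can be reached (Theorem 1), and that it gives strong duality (Theorem 3). It is also necessary for the multiplier sets to be nonempty and locally bounded for all objectives. When $m$ is everywhere positive, it is necessary for their mere nonemptiness (Theorem 5). Applied to subspaces, the same test gives Kuhn–Tucker conditions for every problem in the class (Theorem 4). An oil terminal with recycling illustrates the threshold.

Our multipliers may have a measure part, and they may be unbounded near $t=0$. The results therefore do not contain those of [16], where the multipliers are bounded functions and more general dependence on time is allowed.

## 2. PRIMAL PROBLEM B

A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $C$ stands for various constants. Primal Problem B is:

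Maximize
$$P(z)=\int_0^T\phi(y(z,t),z(t),t)\,dt\tag{2}$$
over $z\in L_n^\infty[0,T]$, subject to
$$(y(z,t),z(t))\in\Gamma(t)\quad\text{a.e.},\qquad\text{where}\quad y(z,t)=\int_0^tKz(\tau)\,d\tau .\tag{3}$$

Here $K$ is a $p\times n$ matrix and each $\Gamma(t)\subset E^p\times E^n$ is closed and convex. We call $y$ the *stock*. An *objective* is a function $\phi(x,u,t)$ on $E^p\times E^n\times[0,T]$ which is concave in $(x,u)$, measurable in $t$, and bounded on bounded sets. Throughout it is assumed that
$$(0,0)\in\Gamma(0),\tag{4}$$
and that for some $L\ge0$ and all $t_1,t_2\in[0,T]$,
$$(x,u)\in\Gamma(t_1),\quad 0\le\theta\le e^{-L|t_1-t_2|}\quad\Longrightarrow\quad(x,\theta u)\in\Gamma(t_2).\tag{5}$$

If $\Gamma$ is constant, (5) says only that $(x,u)\in\Gamma$ implies $(x,0)\in\Gamma$. It also admits constraints $f_i(u)\le c_i(t)h_i(x)$ in which $f_i\ge f_i(0)=0$ and $c_i$ is positive and Lipschitz. By (5), all the sets $\Gamma(t)$ project onto the same closed convex set of admissible stocks,
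$$D=\{x:(x,0)\in\Gamma(0)\}.$$
The stock of a feasible $z$ lies in $D$ for every $t$. A feasible $z$ remains feasible if it is *stopped*, that is, replaced by zero from some time on. We put $\kappa=e^{-LT}$.

Primal Problem A is included when $f,g,h$ do not depend on $t$ and
$$g(0)\ge0,\qquad f(0)\le h(0),\qquad f(0)\le f(u)\quad\text{for }u\ge0.\tag{6}$$
Indeed, take the pair $(u,v)$ as the activity vector, let $K(u,v)=v$, and let $\Gamma$ be given by $u\ge0$, $v\le g(u)$, $f(u)\le h(x)$. Since $h$ is nondecreasing, this does not change the feasible functions $z$. The function $g$ need not be monotone.

**DEFINITION 1.** For $s\ge1$, the *margin* $m(s)$ is the largest $r\in[0,1]$ for which there is a pair $(x,u)$ with
$$(x,u)\in\Gamma(0),\qquad |u|\le1,\qquad Ku=sx,\qquad x+\xi\in D\ \text{ whenever }|\xi|\le r.\tag{7}$$

The equation $Ku=sx$ describes balanced growth at rate $s$, in the sense of von Neumann [20]. The value $r=0$ is always possible, and the maximum exists by compactness. By (5), $m$ is nonincreasing.

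**THEOREM 1 (Interior Stocks).** *Under (4) and (5) the following are equivalent.*

(a) *With $\log0=-\infty$,*
$$\int_1^\infty\frac{\log m(s)}{s^2}\,ds>-\infty.\tag{8}$$

(b) *The stock of some feasible $z$ is interior to $D$ at some time.*

(c) *There are a feasible $\hat z$ and numbers $r(a)\in(0,1]$, $0<a\le T$, such that*
$$(y(\hat z,t)+\xi,\hat z(t))\in\Gamma(t)\qquad\text{for }|\xi|\le r(a),\quad a\le t\le T.\tag{9}$$

The proof depends on a lemma which takes over the role played by Gronwall's inequality in [11, 16]. It concerns a whole family of such inequalities, each satisfied by a different member of one finite-dimensional space.

**LEMMA 1.** *Let $X$ be a linear space, of finite dimension $d$, of continuous real functions on $[0,T]$ which vanish at $0$. Let $\delta:[1,\infty)\to(0,1]$ be measurable. Suppose that whenever $\delta(s)<1$ there is a $\psi\in X$ with $\max|\psi|=1$ for which $e^{-st}(\psi(t)+\delta(s))$ is nonnegative and nonincreasing in $t$. Then*
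$$\int_1^\infty s^{-2}\log\frac1{\delta(s)}\,ds<\infty .$$

*Proof.* Write $\|v\|_t=\max_{[0,t]}|v|$ and $\|v\|=\|v\|_T$. For $j=0,\dots,d$ define
$$\sigma_j(t)=\inf_{Y\subset X,\ \dim Y=j}\ \max\{\|v\|_t:v\in Y,\ \|v\|\le1\}.$$
These functions are nondecreasing in $t$, they take values in $[0,1]$, and $\sigma_0=0$. Put $\eta=1/(8d+4)$, and for $\lambda>0$ let
$$\epsilon=e^{-\lambda},\qquad\alpha=e^{-\eta\lambda},\qquad S_\lambda=\{t:\epsilon\le\sigma_j(t)\le\alpha\text{ for some }j\}.$$
For fixed $t$ and $j$, the last condition confines $\lambda$ to $[\ell,\ell/\eta]$, where $\ell=-\log\sigma_j(t)$. Fubini's theorem therefore gives
$$\int_0^\infty\operatorname{meas}(S_\lambda)\,\frac{d\lambda}\lambda\le dT\log\frac1\eta.\tag{10}$$

Fix $\lambda\ge\lambda_0=\eta^{-1}\log8$, so that $\alpha\ge4\epsilon$. Suppose that $\delta(s)\le\epsilon$, take the corresponding $\psi$, and set $M(t)=\max(\|\psi\|_t,\epsilon)$. This continuous function rises from $M(0)=e^{-\lambda}$ to $M(T)=1$. The hypothesis on $\psi$ implies
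$$M(t_2)\le2e^{s(t_2-t_1)}M(t_1),\qquad t_1<t_2.\tag{11}$$

By monotonicity, $[0,T]$ can be cut into at most $2d+1$ intervals, inside each of which every $\sigma_j$ stays below $\epsilon$, stays in $[\epsilon,\alpha]$, or stays above $\alpha$. Each of these open intervals is contained in $S_\lambda$ or disjoint from it. We claim that if $t_1<t_2$ lie in an interval disjoint from $S_\lambda$, then
$$M(t_2)\le8M(t_1)/\alpha.\tag{12}$$

Let $j$ be the largest index with $\sigma_j<\epsilon$ on that interval. Choose $Y$ of dimension $j$ such that $\|v\|_{t_2}\le\epsilon\|v\|$ on $Y$. Write $\psi=v+\chi$, where $v$ is a point of $Y$ nearest to $\psi$. Then $r=\|\chi\|\le1$ and $\|v\|\le2$, so that
$$\|\psi\|_{t_2}\le2\epsilon+r,\qquad\|\chi\|_{t_1}\le\|\psi\|_{t_1}+2\epsilon\le3M(t_1).$$
If $r=0$, (12) follows. Otherwise $j<d$ and $\sigma_{j+1}(t_1)>\alpha$. Hence there are $v_1\in Y$ and a scalar $\beta$ with $\|v_1+\beta\chi\|\le1$ and $\|v_1+\beta\chi\|_{t_1}>\alpha$. The distance of this function from $Y$ is $|\beta|r$. Thus $|\beta|r\le1$, $\|v_1\|\le2$, and
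$$\alpha\le2\epsilon+3M(t_1)/r.$$
It follows that $r\le6M(t_1)/\alpha$, which proves (12).

Apply (11) to the intervals contained in $S_\lambda$, and (12) to the others. Both extend to the endpoints by continuity. Adding logarithms gives
$$\lambda\le(2d+1)(\log8+\eta\lambda)+s\operatorname{meas}(S_\lambda)\le\tfrac12\lambda+s\operatorname{meas}(S_\lambda).$$
So every $s$ with $\log(1/\delta(s))\ge\lambda$ satisfies $1/s\le2\operatorname{meas}(S_\lambda)/\lambda$. The integral of $s^{-2}$ over all such $s$ has the same bound. Integrating in $\lambda$ and using (10), we obtain
$$\int_1^\infty s^{-2}\log\frac1{\delta(s)}\,ds\le\lambda_0+2dT\log\frac1\eta .\qquad\text{Q.E.D.}$$

*Proof of Theorem 1.* Clearly (c) implies (b).

*(a) implies (c).* Since $m$ is monotone, (8) shows that $m_l=m(2^l)$ is positive and that $\sum2^{-l}\log(1/m_l)<\infty$. Let $(x_l,u_l)$ satisfy (7) with $s=2^l$ and $r=m_l$. Choose $l_0\ge1$ so that $|x_l|\le1$ for $l\ge l_0$, and put
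$$\epsilon_l=\frac{m_{l+1}}8,\qquad b_l=\sum_{j\ge l}2^{-j}\log\frac1{\epsilon_j}.$$
Then $b_l\downarrow0$. For $l\ge l_0$ and $b_{l+1}\le t<b_l$ define
$$z(t)=2^{-l}\theta(t)u_l,\qquad\theta(t)=\epsilon_l\exp\{2^l(t-b_{l+1})\}.$$
Let $z(t)=0$ for $t\ge b_{l_0}$. On $[b_{l+1},b_l)$ the factor $\theta$ rises from $\epsilon_l$ to $1$, and the stock is
$$y(t)=2^{-l}(\theta(t)-\epsilon_l)x_l+\sum_{j>l}2^{-j}(1-\epsilon_j)x_j .$$
For $|\xi|\le2^{-l}\epsilon_l$ we can therefore write
$$(y(t)+\xi,z(t))=2^{-l}\theta(t)(x_l,u_l)+2^{-l-1}(1-\epsilon_{l+1})(x_{l+1}+\zeta,0)+\sum_{j>l+1}2^{-j}(1-\epsilon_j)(x_j,0),$$
where
$$\zeta=\frac{\xi-2^{-l}\epsilon_lx_l}{2^{-l-1}(1-\epsilon_{l+1})},\qquad|\zeta|\le8\epsilon_l=m_{l+1}.$$
Every pair on the right belongs to $\Gamma(0)$, and the weights have sum at most $1$. By (4), convexity and closedness, the left side belongs to $\Gamma(0)$.

The numbers $2^{-l}\epsilon_l$ decrease with $l$, and the stock is constant after $b_{l_0}$. Hence $(y(t)+\xi,z(t))\in\Gamma(0)$ for all $t\ge b_{l+1}$ and $|\xi|\le2^{-l}\epsilon_l$. Now put $\hat z(t)=\kappa z(\kappa t)$, whose stock is $y(\kappa t)$. By (5) it is feasible and satisfies (9), with
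$$r(a)=2^{-l-3}m(2^{l+1})\qquad\text{for any }l\ge l_0\text{ such that }b_{l+1}\le\kappa a.\tag{13}$$

*(b) implies (a).* Replace the given $z$ by $\kappa z(\kappa t)$, defined on $[0,T/\kappa]$. By (5), the new function and its stock $y$ satisfy $(y,z)\in\Gamma(0)$ a.e. Some value $y^*$ of $y$ is the center of a closed ball in $D$ of radius $\gamma\in(0,1]$. Choose $R$ with $|y|+1\le R$ and $|z|\le R$. Define
$$Q(s)=\{Ku/s-x:(x,u)\in\Gamma(0),\ |x|\le R,\ |u|\le R\},\qquad\rho(s)=\min_{|b|=1}\ \max_{\xi\in Q(s)}b'\xi .$$
The set $Q(s)$ is compact and convex and contains $0$. It thus contains the ball of radius $\rho(s)$ about $0$. The function $\rho$ is continuous.

Let $b$ attain the minimum and put $\psi(t)=b'y(t)$. Testing $b$ on the pairs $(y(t),z(t))$, $(y(t),0)$ and $(y^*-\gamma b,0)$ gives
$$\dot\psi\le s(\psi+\rho(s)),\qquad\psi+\rho(s)\ge0,\qquad b'y^*\ge\gamma-\rho(s).\tag{14}$$
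If $\rho(s)$ were zero, the first inequality would give $\psi\le0$, contrary to the third. So $\delta(s)=\min(1,2\rho(s)/\gamma)$ is positive. When $\delta(s)<1$ we have $\max|\psi|>\gamma/2$, and by (14) the function $\psi/\max|\psi|$ meets the hypothesis of Lemma 1. Applying the lemma on $[0,T/\kappa]$ to the span of the components of $y$, we find that $\int_1^\infty s^{-2}\log\delta(s)\,ds$ is finite.

It remains to compare $\delta$ with $m$. Put $\theta=\gamma\delta(s)/(2R)\le1$. Then $|\theta y^*|\le\rho(s)$, so $\theta y^*=Ku/s-x$ for a pair $(x,u)$ as in the definition of $Q(s)$. The pair
$$\frac1{2R}(x,u)+\frac\theta{2R}(y^*,0)$$
satisfies (7) with $r=\theta\gamma/(2R)$. Hence $m(s)\ge(\gamma/2R)^2\delta(s)$, and (8) follows. Q.E.D.

Consider the scalar constraints $y\ge0$, $0\le z\le\Pi(y)$, with $K=1$ and $\Pi$ continuous, concave, increasing and zero at zero. By Fubini's theorem, (8) reduces to Osgood's condition $\int_0dx/\Pi(x)<\infty$ [13]. Theorem 1 extends that test to convex systems of any dimension which satisfy (4) and (5), with no order structure.

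Assumption (5) cannot simply be omitted. Let $K$ be the $2\times2$ identity, and let $\Gamma$ be given by
$$u_1=x_2,\qquad|u_2|\le1,\qquad x_1\ge0,\qquad x_1+u_2\ge0,\qquad x_2^2\le x_1(x_1+u_2).$$
Take $D$ to be the projection of $\Gamma$. The choice $x=(1/(4s^2),1/(4s))$, $u=sx$ shows that $m(s)\ge1/(16s^2)$. But $\log y_1+t^2/2$ is convex on any interval where $y_1>0$, so it cannot tend to $-\infty$ at the left endpoint. Every feasible stock is therefore identically zero.

## 3. DUAL PROBLEM B

**DEFINITION 2.** A *price system* is a pair $(q,\nu)$, consisting of an $E^p$-valued measurable function and an $E^p$-valued Radon measure on $(0,T]$, such that
$$\|(q,\nu)\|_a=\int_a^T|q|\,dt+|\nu|([a,T])<\infty\qquad\text{for every }a>0.$$
A set of price systems is *locally bounded* if each $\|\cdot\|_a$ is bounded on it.

Write $d\nu=\omega\,d|\nu|$ with $|\omega|=1$, and define
$$\pi(t)=\int_t^Tq\,d\tau+\nu((t,T]),\qquad H(x,u,t)=\phi(x,u,t)+\pi(t)'Ku-q(t)'x .$$
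Thus $q$ and $\nu$ are rents on the stocks, and $\pi$ is their price. Let
$$H^*(t)=\sup_{(x,u)\in\Gamma(t)}H(x,u,t),\qquad\omega^*(t)=\sup_{x\in D}(-\omega(t)'x).$$
To see that $H^*$ is measurable, consider the functions
$$t\mapsto(x,e^{-L|t-t_0|}u),\tag{15}$$
where $t_0$ is rational and $(x,u)$ runs through a countable dense subset of $\Gamma(t_0)$. By (5) their values form a dense subset of every $\Gamma(t)$, so $H^*$ is a countable supremum. Dual Problem B is:

Minimize
$$G(q,\nu)=\int_0^TH^*\,dt+\int_{(0,T]}\omega^*\,d|\nu|$$
over all price systems.

Since $H^*(t)\ge\phi(0,0,t)$ and $\omega^*\ge0$, the value of $G$ is well defined in $(-\infty,+\infty]$.

**DEFINITION 3.** A price system *supports* a feasible $z$, with stock $y$, if it satisfies the *Kuhn–Tucker conditions*
$$(y(t),z(t))\text{ maximizes }H(\cdot,\cdot,t)\text{ over }\Gamma(t)\quad\text{for a.e. }t,\tag{16}$$
$$y(t)\text{ minimizes }\omega(t)'x\text{ over }x\in D\quad\text{for }|\nu|\text{-a.e. }t.\tag{17}$$

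Unbounded prices near $t=0$ cannot be avoided. For the problem of maximizing $\int_0^Tz$ subject to $z\ge0$ and $z^2\le\int_0^tz$, the solution is $z=t/2$. Conditions (16) and (17) force $\nu=0$ and $q(t)=T/t^2$. Nevertheless, the next theorem needs no boundary condition at $t=0$.

**THEOREM 2 (Weak Duality and Complementary Slackness).** *Under (4) and (5), $P(z)\le G(q,\nu)$ for every feasible $z$ and every price system. Equality holds if and only if $(q,\nu)$ supports $z$.*

*Proof.* Let $y$ be the stock of $z$. For an interval $J$, let $P_J$ and $G_J$ denote the corresponding integrals over $J$, and put
$$\Delta_J(z)=\int_J[H^*-H(y,z,t)]\,dt+\int_J[\omega^*+\omega'y]\,d|\nu|.$$
Both integrands are nonnegative. So $\Delta(z)=\Delta_{(0,T]}(z)$ vanishes exactly when (16) and (17) hold. For $J=(b,a]$ with $b>0$, integration by parts gives
$$\pi(a)'y(a)-\pi(b)'y(b)=\int_J(\pi'Kz-q'y)\,dt-\int_Jy'\,d\nu,\tag{18}$$
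and hence
$$G_J=P_J(z)+\Delta_J(z)+\pi(a)'y(a)-\pi(b)'y(b).\tag{19}$$

Suppose that $G<\infty$. For small $\epsilon>0$ let $\tau(t)=t-\epsilon e^{Lt}$. Then
$$0<\dot\tau=1-L(t-\tau)\le e^{-L(t-\tau)}.$$
Define $z^\epsilon(t)=\dot\tau(t)z(\tau(t))$ where $\tau(t)>0$, and $z^\epsilon(t)=0$ elsewhere. Its stock is $y(\max(\tau(t),0))$, so it is feasible by (4) and (5). It vanishes on $[0,\epsilon]$ and is bounded uniformly in $\epsilon$. Apply (19) to $z^\epsilon$, let $b\to0$, and then let $\epsilon\to0$. This yields
$$\pi(a)'y(a)\le G_{(0,a]}+Ca,$$
and the right side tends to zero with $a$. Now apply (19) to $z$ on $(a,T]$, note that $\pi(T)=0$, and let $a\to0$. We obtain
$$G(q,\nu)\ge P(z)+\Delta(z).\tag{20}$$
This proves the inequality, and shows that equality implies (16) and (17).

Conversely, suppose that (16) and (17) hold, and let $0<b<a$. Since $(y(b),0)\in\Gamma(t)$, we have $H(y(t),z(t),t)\ge H(y(b),0,t)$ a.e., and $\omega(t)'(y(t)-y(b))\le0$ for $|\nu|$-a.e. $t$. Formula (18), with $y-y(b)$ in place of $y$, therefore gives
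$$\pi(a)'(y(a)-y(b))\ge\int_b^a[\phi(y(b),0,t)-\phi(y,z,t)]\,dt\ge-Ca.$$
Letting $b\to0$ shows that $\pi(a)'y(a)\ge-Ca$. By (19), $G_{(a,T]}\le P_{(a,T]}(z)+Ca$. Hence $G(q,\nu)\le P(z)$. Q.E.D.

In particular, a feasible solution which is supported by a price system is optimal.

## 4. THE CONSTRAINT QUALIFICATION AND DUALITY

**DEFINITION 4 (Constraint Qualification).** The Constraint Qualification for Primal Problem B is condition (8).

**THEOREM 3 (Strong Duality).** *Assume (4), (5) and the Constraint Qualification, and let $\bar z$ be optimal for Primal Problem B. Then Dual Problem B has an optimal solution, and its value is $P(\bar z)$. All dual optimal solutions satisfy*
$$\|(q,\nu)\|_a\le C/r(a),\qquad0<a\le T,\tag{21}$$
*where $r(a)$ is given by (13) and $C$ is independent of $a$, $q$ and $\nu$.*

We shall use the following result of Yosida and Hewitt [21].

**LEMMA 2.** *A bounded linear functional on $L_p^\infty[a,T]$ has a unique decomposition $\xi\mapsto\int q'\xi\,dt+\Lambda^0(\xi)$ in which $q$ is integrable and $\Lambda^0$ has the following property. There are measurable sets $S_l$, with $\operatorname{meas}(S_l)\to0$, such that $\Lambda^0(\xi)=0$ whenever $\xi$ vanishes on one of them.*

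*Proof of Theorem 3.* Let $\bar y$ be the stock of $\bar z$, and let $\hat z$ be as in Theorem 1. Let $\mathscr L$ be the space of those $\xi\in L_p^\infty[0,T]$ which vanish near $0$. On $\mathscr L$ define the concave function
$$V(\xi)=\sup\Big\{\int_0^T\phi(y(z,t)+\xi(t),z(t),t)\,dt:\ (y(z,t)+\xi(t),z(t))\in\Gamma(t)\text{ a.e.}\Big\}.$$
Then $V(0)=P(\bar z)$. By (9), $V$ is bounded below on the set of those $\xi$ which vanish on $[0,a)$ and have norm at most $r(a)$.

Thus $V>-\infty$ near $0$ on every line through $0$. Concavity and the finiteness of $V(0)$ then imply that $V<+\infty$ everywhere, and that the directional derivative of $V$ at $0$ is finite and superlinear. By the Hahn–Banach theorem there is a linear functional $\Lambda$ on $\mathscr L$ with
$$V(\xi)\le P(\bar z)+\Lambda(\xi).\tag{22}$$
The lower bound for $V$ shows that $\Lambda$ is bounded on each $L_p^\infty[a,T]$. By uniqueness, the decompositions of Lemma 2 agree as $a$ varies. They define a function $q$ on $(0,T]$ and a functional $\Lambda^0$ on $\mathscr L$. Let $\nu$ be the Radon measure on $(0,T]$ which represents $\Lambda^0$ on the continuous members of $\mathscr L$. Then $(q,\nu)$ is a price system.

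Fix $a>0$. Let $(x(t),z(t))\in\Gamma(t)$ be bounded and measurable, and let $x^0(t)\in D$ be continuous. Suppose that $x=x^0=\bar y$ and $z=\bar z$ on $[0,a]$. Take the sets $S_l\subset[a,T]$ of Lemma 2. Let $(x_l,z_l)$ equal $(x^0,0)$ on $S_l$ and $(x,z)$ elsewhere. By (5) this pair also has its values in $\Gamma(t)$.

Apply (22) to $\xi_l=x_l-y(z_l,\cdot)$. On $S_l$ this function agrees with the continuous function $x^0-y(z_l,\cdot)$, so
$$\int_0^T\phi(x_l,z_l,t)\,dt-P(\bar z)\le\int q'\xi_l\,dt+\int[x^0-y(z_l,\cdot)]'\,d\nu .$$
Let $l\to\infty$. Then $y(z_l,\cdot)\to y(z,\cdot)$ uniformly. By Fubini's theorem,
$$\int[y(z,\cdot)-\bar y]'(q\,dt+d\nu)=\int\pi'K(z-\bar z)\,dt .$$
The limiting inequality can therefore be written as
$$\int_a^T[H(x,z,t)-H(\bar y,\bar z,t)]\,dt\le\int(x^0-\bar y)'\,d\nu.\tag{23}$$

First take $x^0=\bar y$. Let $(x,z)$ be one of the functions (15) on an arbitrary measurable subset of $(a,T]$, and $(\bar y,\bar z)$ elsewhere. Since the family (15) is countable and pointwise dense, and $a$ is arbitrary, (23) gives (16).

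Next take $(x,z)=(\bar y,\bar z)$ and $x^0=\bar y+\chi(t)(x^1-\bar y)$. Here $x^1$ runs through a countable dense subset of $D$, and $\chi$ is any continuous function with values in $[0,1]$ which vanishes on $[0,a]$. Then (23) gives (17). By Theorem 2, $(q,\nu)$ is dual optimal and $G(q,\nu)=P(\bar z)$.

Finally, let $(q,\nu)$ be any dual optimal solution, and let $\hat y$ be the stock of $\hat z$. In (9) choose $\xi$ of length $r(a)$, opposite in direction first to $q(t)$ and then to $\omega(t)$. On $[a,T]$ this gives
$$H^*-H(\hat y,\hat z,t)\ge r(a)|q|-C,\qquad\omega^*+\omega'\hat y\ge r(a).$$
By (20), $\Delta(\hat z)\le P(\bar z)-P(\hat z)$, and (21) follows. Q.E.D.

For algebraic data the integral need not be evaluated.

**COROLLARY 1.** *Assume (4) and (5), and let $\Gamma(0)$ be semialgebraic. Then the Constraint Qualification holds if and only if $m(s)>0$ for every $s$. In that case the right side of (21) may be replaced by $Ca^{-N}$ for some $N$.*

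*Proof.* Positivity is necessary, since $m$ is nonincreasing. By the Tarski–Seidenberg theorem $m$ is semialgebraic. A semialgebraic function of one variable grows at most polynomially [5, Section 2.6]. So if $m$ is positive, then $1/m$ has polynomial growth and (8) holds. Moreover $b_l=O(l2^{-l})$, and (13) with the least admissible $l$ bounds $r(a)$ below by a constant times a power of $a$. Q.E.D.

## 5. KUHN–TUCKER THEORY

For a linear subspace $W\subset E^p$, let Problem B$(W)$ be obtained by replacing $\Gamma(t)$ with
$$\Gamma_W(t)=\{(x,u)\in\Gamma(t):x\in W,\ Ku\in W\}.$$
We regard $W$ as its stock space, composing $K$ with the orthogonal projection onto $W$. This problem again satisfies (4) and (5), and its set of admissible stocks is $D\cap W$. Its margin is computed with balls in $W$. Call $W$ *qualified* if this margin satisfies (8). The zero subspace has margin $1$ and is qualified.

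**THEOREM 4 (Kuhn–Tucker Conditions).** *Assume (4) and (5). There is a qualified subspace $W^*$ which contains all others, and Problems B and B$(W^*)$ have the same feasible solutions. A feasible $\bar z$ is optimal if and only if some price system with values in $W^*$ satisfies (16) and (17), with $\Gamma_{W^*}(t)$ and $D\cap W^*$ in place of $\Gamma(t)$ and $D$. Under the Constraint Qualification, $W^*=E^p$.*

*Proof.* Let $\mathscr R$ be the set of terminal stocks of feasible solutions. It is convex and contains $0$. Since solutions can be stopped, it contains every value of every feasible stock. Choose $x^*$ in the relative interior of $\mathscr R$ and define
$$W^*=\{\xi:x^*\pm\theta\xi\in D\text{ for some }\theta>0\}.$$
By convexity this is a subspace. It contains $\mathscr R-x^*$, hence also $x^*$ and $\mathscr R$. Every feasible stock therefore stays in $W^*$, and its derivative $Kz$ lies in $W^*$ a.e. So the two problems have the same feasible solutions. Moreover $x^*$ is interior to $D\cap W^*$ relative to $W^*$, and so $W^*$ is qualified by Theorem 1.

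If $W$ is qualified, Theorem 1 gives a point $x^1\in\mathscr R$ which is interior to $D\cap W$ relative to $W$. We can write $x^*=\theta x^1+(1-\theta)x^2$ with $x^2\in\mathscr R$ and $0<\theta\le1$. Hence $W\subset W^*$.

The characterization of optimal solutions follows from Theorems 2 and 3 applied to Problem B$(W^*)$. Q.E.D.

We now return to prices for the original constraints, and show that the Constraint Qualification cannot be weakened.

**THEOREM 5 (Exactness).** *Under (4) and (5) the following are equivalent.*

(i) *The Constraint Qualification holds.*

(ii) *For every objective and every optimal solution, the supporting price systems form a nonempty, locally bounded set.*

*If $m(s)>0$ for every $s$, they are also equivalent to:*

(iii) *For every objective $\phi=c'Ku$ with constant $c\in E^p$, every optimal solution has a supporting price system.*

*Proof.* Theorems 2 and 3 show that (i) implies (ii), and (ii) plainly implies (iii). Suppose that (i) fails.

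Apply Theorem 1(c) to Problem B$(W^*)$ and stop the resulting solution at $T/2$. This gives a feasible $\bar z$ which vanishes on $(T/2,T]$. Its stock there is a point $x^*$ interior to $D\cap W^*$ relative to $W^*$. By Theorem 1, $x^*$ is not interior to $D$. Hence the closed convex cone
$$\mathscr N=\{c:c'(x-x^*)\ge0\text{ for all }x\in D\}$$
is not $\{0\}$. Its elements are orthogonal to $W^*$. In particular they are orthogonal to $x^*$, and so they are nonnegative on $D$.

Choose $c_0\ne0$ in the relative interior of $\mathscr N$. If $m$ is everywhere positive, let $c(t)=c_0$. Otherwise let $c(t)=[2+\sin(1/(T-t))]c_0$ for $t<T$. For the objective $\phi=c(t)'Ku$ every feasible solution has value zero, so $\bar z$ is optimal. Suppose that $(q,\nu)$ supports it. For a.e. $t>T/2$, (16) reads
$$(c(t)+\pi(t))'Ku\le q(t)'(x-x^*),\qquad(x,u)\in\Gamma(t).\tag{24}$$
Taking $u=0$ shows that $q(t)\in\mathscr N$. By (17), $\omega(t)\in\mathscr N$ for $|\nu|$-a.e. $t>T/2$. Therefore, for $t>T/2$, we have $\pi(t)\in\mathscr N$, and $c(t)+\pi(t)$ is in the relative interior of $\mathscr N$.

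We can fix a $t$ satisfying (24) for which $b=c(t)+\pi(t)$ is not zero. Indeed, if $m$ is positive then $D$ has interior points. In that case $\mathscr N$ contains no line, and $0$ is not in its relative interior. In the other case $\pi$ has a limit as $t\uparrow T$ while $c$ oscillates, so $c+\pi\ne0$ on a subset of $(T/2,T)$ of positive measure.

Since $b$ is in the relative interior of $\mathscr N$, we have $s_1b-q(t)\in\mathscr N$ for some $s_1>0$. Then (24) gives $b'Ku\le s_1b'x$ on $\Gamma(t)$. With $s_0=s_1/\kappa$, assumption (5) yields
$$b'Ku\le s_0\,b'x\qquad\text{on every }\Gamma(\tau),\quad0\le\tau\le T.\tag{25}$$
If (7) holds with $r>0$, then $b'x>0$, and (25) forces $s\le s_0$. Thus $m(s)=0$ for $s>s_0$. When $m$ is everywhere positive this is a contradiction. In that case $\bar z$ has no supporting price system, and both (ii) and (iii) fail.

In the remaining case, either $\bar z$ has no supporting price system, so that (ii) fails, or (25) holds. If (25) holds, take the objective $\phi=0$. Let $q(t)=s_0e^{-s_0t}b$, and let $\nu$ be the point mass $e^{-s_0T}b$ at $T$. Then $\pi(t)=e^{-s_0t}b$ for $t<T$, so that $H^*=0$ there, and $\omega^*=0$. By Theorem 2 this system and all its positive multiples support $\bar z$. Hence (ii) fails again. Q.E.D.

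For Primal Problem A, prices can be converted into multipliers for the individual constraints.

**COROLLARY 2.** *In Primal Problem A let $f,g,h$ be independent of $t$, continuously differentiable, and subject to (6). Let $\phi$ be an objective which is differentiable in $z$. Suppose that (8) holds with $m$ replaced by*
$$m_A(s)=\max_{u\ge0,\ |u|\le1}\ \min_i\,[h_i(g(u)/s)-f_i(u)].$$
*Then a feasible $\bar z$, with $\bar y(t)=\int_0^tg(\bar z)\,d\tau$, is optimal if and only if there are a vector function $w\ge0$ and a vector measure $\mu\ge0$, of finite mass on each $[a,T]$ with $a>0$, such that*
$$\nabla\phi(\bar z(t),t)+[\nabla g(\bar z(t))]'\int_{(t,T]}[\nabla h(\bar y)]'(w\,d\tau+d\mu)-[\nabla f(\bar z(t))]'w(t)\le0\quad\text{a.e.},$$
*with equality in each component where $\bar z(t)$ is positive, and*
$$w'[h(\bar y)-f(\bar z)]=0\quad\text{a.e.},\qquad\int[h(\bar y)-f(0)]'\,d\mu=0 .$$

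*Proof.* Use the formulation following (6), for which $D=\{x:h(x)\ge f(0)\}$. If $u$ attains $m_A(s)$, then $x=g(u)/s$ satisfies $h_i(x)\ge f_i(0)+m_A(s)$ for all $i$. These points $x$ are bounded and $h$ is locally Lipschitz. So $D$ contains a ball about $x$ of radius $m_A(s)/C$. Scaling $(x,u,g(u))$ by a fixed factor gives $m(s)\ge m_A(s)/C$. Thus the Constraint Qualification holds, and optimality is equivalent to the existence of a price system satisfying (16) and (17).

There is a point $x^1$ with $h(x^1)>f(0)$. Hence the finite-dimensional Kuhn–Tucker theorem [17, Section 28] applies to both (16) and (17). Condition (16) becomes $\pi\ge0$ and $q=[\nabla h(\bar y)]'w$, where $w\ge0$ satisfies the stated pointwise conditions with $\pi(t)$ in place of the integral. Condition (17) becomes $\omega=[\nabla h(\bar y)]'\lambda$, where $\lambda\ge0$ and $\lambda'[h(\bar y)-f(0)]=0$.

Choose $w$ and $\lambda$ of least norm, which makes them measurable. Evaluating the two Lagrangians at $x^1$, with $u=0$, gives $|w|\le C(1+|\pi|+|q|)$ and $|\lambda|\le C$. So $w$ and $d\mu=\lambda\,d|\nu|$ have the required properties. Conversely, given $w$ and $\mu$, the formulas $q=[\nabla h]'w$ and $d\nu=[\nabla h]'d\mu$ define a supporting price system, since $\nabla h\ge0$ ensures that $\pi\ge0$. Q.E.D.

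When $\mu=0$ these are conditions (36)–(39) of [16]. The measure $\mu_i$ acts only at times when resource $i$ is exhausted.

The form of (16) and (17), with a measure normal to the set of stocks, is due to Rockafellar [18]; see also Pennanen and Perkkiö [14]. In that theory prices have bounded variation on the whole interval, which the example of Section 3 rules out here. An interior initial stock makes $m$ bounded away from zero. An inward velocity, meaning a pair $(0,u)\in\Gamma(0)$ with $Ku$ interior to $D$, gives $m(s)\ge1/(Cs)$. Condition (8) permits decay as fast as $\exp(-s/\log^2s)$. By Theorem 5, decay like $\exp(-s/\log s)$ already destroys the multiplier rule.

Dmitruk and Osmolovskii [7] and Becerril and Cortez [3] treat a nonregular mixed constraint in smooth problems which need not be convex. The latter give sufficient conditions for nondegenerate multipliers along a given optimal process, and they relate degeneracy to an integrability threshold. Moreira, do Monte and de Oliveira [12] give a constraint qualification for continuous time problems whose constraints have no integral term. Our class is more special than these in its concavity and in (5). In return the condition is necessary as well as sufficient, and it is stated in terms of the data alone.

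Eigenvector tests for the controllability of convex processes go back to Aubin, Frankowska and Olech [2]. The passage to $W^*$ is an instance of the facial reduction of Borwein and Wolkowicz [6], and what Theorem 4 adds is the static test which identifies the face. Statement (ii) of Theorem 5 is modeled on Gauvin's characterization of bounded multiplier sets in finite dimensions [9].

## 6. EXAMPLE—STARTING AN OIL TERMINAL WITH EMPTY TANKS

We consider a variant of the terminal in [16], in which refined grades are recycled to produce other grades. There is one tank of crude, with level $Y$, and there are $k$ tanks of refined grades, with levels $y_j$. Indices are taken modulo $k$, and all tanks are empty at time $0$.

Let $\alpha$ be the rate at which crude is unloaded. Let $\beta_j$, $\gamma_j$ and $\sigma_j$ be the rates at which grade $j$ is produced, recycled and sold. Then
$$\dot Y=\alpha-\sum_j\beta_j,\qquad\dot y_j=\beta_j-\gamma_j-\sigma_j .$$
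All rates and levels must lie in $[0,1]$. Recycling is limited by the level in the tank, and production of each grade requires the preceding one:
$$\gamma_j\le y_j,\qquad\beta_j\le\Pi_j(\gamma_{j-1}).$$
We take
$$\Pi_j(x)=x\,[\log(A/x)]^{a_j},\qquad\Pi_j(0)=0,$$
where $a_j\ge0$, the mean $\bar a=k^{-1}\sum a_j$ is positive, and $\log A\ge\max(1,a_1,\dots,a_k)$.

These functions are continuous, concave and nondecreasing on $[0,1]$. Assumptions (4) and (5) hold with $L=0$, and $D$ is the unit cube. For every objective an optimal policy exists, because the feasible set is weakly compact in $L^2$ and $P$ is concave and continuous on it. Hypothesis (ii) of Section 1 fails, and there is no inward velocity at the initial stock.

Suppose that (7) holds with $r>0$. Then $0<sy_j\le\Pi_j(y_{j-1})$ for every $j$. Multiplying these inequalities gives $s^k\le[\log(A/\min_jy_j)]^{k\bar a}$, and so
$$m(s)\le A\exp(-s^{1/\bar a}).$$

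For a bound in the other direction, put $\ell=(2s)^{1/\bar a}$. The equations $2sy_j=\ell^{a_j}y_{j-1}$ are consistent around the cycle. Take their positive solution with $\max_jy_j=e^{-\ell}$. Then $\Pi_j(y_{j-1})\ge2sy_j$. Set
$$\gamma_j=y_j,\qquad\beta_j=(s+1)y_j,\qquad\sigma_j=0,\qquad Y=e^{-\ell},\qquad\alpha=sY+\sum_j\beta_j .$$
For large $s$ this satisfies (7) with $r=\min_jy_j$. The ratios of the $y_j$ are fixed powers of $2s$. Hence, for some $N$ and all large $s$,
$$m(s)\ge s^{-N}\exp(-(2s)^{1/\bar a}).$$

The margin is therefore always positive, and the Constraint Qualification holds exactly when $\bar a>1$. In that case all tanks can be brought to positive levels in an arbitrarily short time. For every objective, a feasible policy is then optimal if and only if some price system satisfies (16) and (17).

If $0<\bar a\le1$, balanced growth from an interior stock is still possible at every rate, so no single one of the finite-dimensional problems (7) reveals any degeneracy. Yet by Theorem 5 there is a linear profit function, with constant coefficients, for which an optimal policy has no supporting prices.
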